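\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\mathbf L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\fol}{\rightsquigarrow}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{Strong Convergence of AMP via the Tree Algebra}
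\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an operator-norm form of state evolution for Approximate Message Passing (AMP). Let $A$ be a Wigner matrix whose i.i.d.\ entries satisfy the tail condition needed for $\|A\|\to2$. Form bounded diagonal matrices from a fixed number of Lipschitz AMP iterates, with entries in the support of their limit law. We show that the norm of every noncommutative polynomial in $A$, these diagonal matrices, and outer products of the iterates converges in probability. The limit is the norm of the same polynomial acting on the completed Wick pairing algebra of trees. For a symmetric polynomial, free probability gives only the essential spectrum of this operator. The remaining eigenvalues are exactly the limits of the outliers, and the outlier eigenvectors obey state evolution. As an application, for the Sherrington--Kirkpatrick model with such couplings and a positive field, the TAP free energy is strongly concave near Bolthausen's late iterates whenever the Almeida--Thouless condition holds strictly.
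\end{abstract}
\maketitle

\section{Introduction}

An Approximate Message Passing (AMP) algorithm alternates multiplication by a random matrix $A$ with coordinatewise nonlinearities \cite{DMM}. The empirical law of its iterates is described by state evolution. This was proved for Gaussian matrices in \cite{Bol,BM}, and for other entry distributions in \cite{BLM,CL,WZF,DK}.

The combinatorial proofs expand the iterates over trees \cite{BLM,JP}. Kogan \cite{Kog} organizes this expansion into an algebra of rooted trees, with an inner product that counts Wick pairings, and uses it to compute moments of the iterates. An inner product also gives norms and spectra to the operators acting on the algebra. We ask whether these are the limiting norms and spectra of the corresponding $N\times N$ matrices.

The matrices in question are polynomials in $A$ and in diagonal matrices $D$ computed from the iterates. Examples are the Jacobian of the algorithm and the Hessian of an objective at its output. Their extreme eigenvalues decide stability and local convexity. State evolution does not control these eigenvalues, since an extreme eigenvector need not be an iterate and might be localized.

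Two lines of work come closest. The first is strong convergence, that is, convergence of the norms of all polynomials. It is known for Wigner matrices \cite{HT,And}, also jointly with matrices that are \emph{independent} of them \cite{Male,CM,BC,FSW}. The second treats matrices that depend on a \emph{Gaussian} $A$. Yang \cite{Yang} proves that $A$ and $D$ are asymptotically free, which determines the bulk of the spectrum. Extreme eigenvalues of particular Hessians are studied in \cite{CFM,Cel,BXY,MW}, using Gaussian conditioning, Gaussian comparison, or the Kac--Rice formula. The strong convergence theorem of \cite{CE} concerns a different iteration, whose iterates are themselves matrices.

We show that the tree algebra is the strong limit of $(A,D)$, for every entry distribution covered by the sharp tail condition for $\|A\|\to2$. The free limit gives the wrong answer in general: the dependence between $A$ and $D$ creates outliers even when no signal is planted (Section~\ref{sec:counter}).

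\subsection*{Contributions}
Theorem~\ref{thm:main} is the strong convergence theorem. Theorem~\ref{thm:spec} identifies the outliers and their eigenvectors. Theorem~\ref{thm:all} bounds the number of outliers when $D$ depends on $A$ in an arbitrary way. Theorem~\ref{thm:tap} is the application to the TAP free energy. The proofs are qualitative and give no rate of convergence.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:alg} studies operators on the tree algebra. Section~\ref{sec:prob} contains the probabilistic estimates. Section~\ref{sec:proof} proves the main theorems. Section~\ref{sec:out} computes outliers, and Section~\ref{sec:tap} treats the Sherrington--Kirkpatrick model.

\smallskip
We write $\langle x,y\rangle_N=\frac1N\sum_i\bar x_iy_i$, $\|x\|_N^2=\langle x,x\rangle_N$ and $\tr=\frac1N\Tr$. For a matrix, $\|\cdot\|$ is the operator norm. Functions act on vectors coordinatewise, and ``w.h.p.'' means with probability tending to one as $N\to\infty$.

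\begin{defn}[AMP Instance]\label{def:inst}
An \textbf{AMP instance} is a sequence $(A,\theta)_N$ where:
\begin{itemize}
\item[(1)] $A\in\R^{N\times N}$ is symmetric with zero diagonal. The variables $\sqrt NA_{ij}$, $i<j$, are independent copies of a fixed variable $w$ with
\[
\E w=0,\qquad \E w^2=1,\qquad \lim_{u\to\infty}u^4\,\mathbb P(|w|>u)=0 .
\]
\item[(2)] The side information $\theta_1,\dots,\theta_N\in\R^p$ is deterministic. Its empirical law converges weakly to the law of a random vector $\Theta$.
\end{itemize}
\end{defn}

The tail condition holds if $\E w^4<\infty$. It is necessary and sufficient for $\|A\|\to2$ in probability \cite[Section 5.1]{BS}, so it cannot be weakened in Theorem~\ref{thm:main}. Random side information independent of $A$ is handled by conditioning.

\begin{defn}[Tree Space]\label{def:tree}
The \textbf{tree space} is $\HH=L^2(\Omega)$, where the probability space $\Omega$ carries $\Theta$ and a linear isometry $S:\HH\to\HH$ such that:
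\begin{itemize}
\item[(1)] the variables $Sv$, for real $v\in\HH$, form a real centered Gaussian family independent of $\Theta$;
\item[(2)] the $\sigma$-field of $\Omega$ is generated by $\GG_0=\sigma(\Theta)$ and $\GG_{t+1}=\sigma(\Theta,SL^2(\GG_t))$, $t\ge0$.
\end{itemize}
We put $a=S+S^*$. Bounded random variables act on $\HH$ by multiplication.
\end{defn}

Section~\ref{sec:alg} constructs this space. When $\Theta$ is constant it is the completion of Kogan's algebra, and $S$ attaches a new root above a tree.

\begin{defn}[Programs]\label{def:prog}
A \textbf{program} is a finite list of bounded Lipschitz real functions $f_1,\dots,f_t$. It is run on $A$ and on $a$ by
\begin{align*}
u^s&=f_s(\theta,y^1,\dots,y^{s-1}),& y^s&=Au^s,\\
U^s&=f_s(\Theta,Y^1,\dots,Y^{s-1}),& Y^s&=aU^s .
\end{align*}
Its \textbf{outputs} are $u=u^t$ and $U=U^t$. A sequence of random vectors $x\in\R^N$ \textbf{follows} a real $X\in\HH$, written $x\fol X$, if for every $\varepsilon>0$ some program has $\|X-U\|<\varepsilon$ and $\|x-u\|_N<\varepsilon$ w.h.p.
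\end{defn}

The basic example is the AMP recursion
\[
x^{t+1}=Af_t(x^t)-b_tf_{t-1}(x^{t-1}),\qquad f_{-1}=0,
\]
with Lipschitz $f_t$. Let $x^0$ be a coordinate of $\theta$, whose empirical second moment converges to that of the matching coordinate $X^0\in\HH$ of $\Theta$. Put $X^{t+1}=Sf_t(X^t)$ and $b_t=\E f_t'(X^t)$. Then $x^t\fol X^t$ for every fixed $t$, by Lemma~\ref{lem:basic} and Proposition~\ref{prop:se}.

\begin{assumption}\label{ass}
We are given random vectors $d^1,\dots,d^k$ and $x^1,\dots,x^n$ such that:
\begin{itemize}
\item[(1)] $d^j\fol g^j\in L^\infty(\Omega)$ and $x^j\fol X^j$;
\item[(2)] $d_i=(d_i^1,\dots,d_i^k)\in\Sigma$ for all $i$, where $\Sigma\subset\R^k$ is the support of the law $\mu$ of $g=(g^1,\dots,g^k)$.
\end{itemize}
We write $D=(\diag d^j)_j$, $R=(x^j(x^l)^\top/N)_{j,l}$ and $r=(\kb{X^j}{X^l})_{j,l}$.
\end{assumption}

For instance, both conditions on $d$ hold if $d=\phi(x^1,\dots,x^t)$, where $\phi$ is bounded and continuous and the $x^s$ are AMP iterates with a nonsingular limiting covariance. Some condition like (2) is needed, since one exceptional entry can change $\|D\|$. Theorem~\ref{thm:norange} gives the answer without it.

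\begin{thm}\label{thm:main}
Consider an AMP instance and suppose Assumption~\ref{ass} holds. Then, for every noncommutative polynomial $P$,
\[
\|P(A,D,R)\|\longrightarrow\|P(a,g,r)\|\qquad\text{in probability.}
\]
The convergence is locally uniform. For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p.,
\[
\big|\,\|P(A,D',R')\|-\|P(a,g,r)\|\,\big|\le\varepsilon
\]
simultaneously for all $d'\in\Sigma^N$ and all $x'$ with $\max_j\|d'^j-d^j\|_N\le\delta$ and $\max_j\|x'^j-x^j\|_N\le\delta$.
\end{thm}

Let $\hat g$ be a commuting tuple with law $\mu$, and let $s$ be a standard semicircular element free from $\hat g$, in a $C^*$-algebra with a faithful trace.

\begin{thm}\label{thm:spec}
In the setting of Theorem~\ref{thm:main}, let $P$ be real and symmetric. Put $H_N=P(A,D,R)$ and $H=P(a,g,r)$.
\begin{itemize}
\item[(1)] $\spec H_N\to\spec H$ in Hausdorff distance, in probability.
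\item[(2)] The essential spectrum of $H$ is $\spec P(s,\hat g,0)$.
\item[(3)] Let $I$ be a compact interval that misses the essential spectrum and has no endpoint in $\spec H$. Let $V^1,\dots,V^m$ be a real orthonormal basis of the range of $1_I(H)$. Then w.h.p.\ $H_N$ has exactly $m$ eigenvalues in $I$, and there are vectors $v^j\fol V^j$ with
\[
\Big\|1_I(H_N)-\frac1N\sum_{j=1}^mv^j(v^j)^\top\Big\|\longrightarrow0\qquad\text{in probability.}
\]
\end{itemize}
\end{thm}

When $m=1$, the eigenvector of $H_N$, suitably normalized and signed, follows $V^1$. It can therefore be used in further AMP steps, and both theorems apply again. So state evolution remains valid for algorithms that compute finitely many such eigenvectors along the way.

Spiked matrices $A+\lambda vv^\top/N$ are included by placing $v$ in the side information. Rectangular matrices are included as blocks $\Pi A(1-\Pi)$, with the coordinate projection $\Pi$ encoded in $\theta$.

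The next theorem makes no assumption on how $D$ is produced. In particular it allows any number of iterations. It counts the outliers but does not locate them.

\begin{thm}\label{thm:all}
Let $A$ be as in Definition~\ref{def:inst}. Let $\mu$ be a law with compact support $\Sigma\subset\R^k$, let $Q$ be a self-adjoint polynomial, and let $\varepsilon>0$. There are $\delta>0$ and $K<\infty$ such that w.h.p.\ the following holds. For every $d\in\Sigma^N$ whose empirical law is within Wasserstein distance $\delta$ of $\mu$, fewer than $K$ eigenvalues of $Q(A,D)$ lie at distance more than $\varepsilon$ from $\spec Q(s,\hat g)$.
\end{thm}

\section{Operators on the AMP Moment Algebra}\label{sec:alg}

The tree space is built one generation at a time. Suppose $S$ is defined on $L^2(\GG_{t-1})$, where $L^2(\GG_{-1})=0$. Extend a real orthonormal basis of this space to one of $L^2(\GG_t)$, and send the new basis vectors to fresh independent standard Gaussians. The resulting space $\HH$ is separable. All Hilbert spaces below are complex.

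\subsection*{Example: Trees}
Let $\Theta$ be constant. If the root of a tree $T$ has subtrees $T_1,\dots,T_m$, put $X_T=\prod_jSX_{T_j}$, with $X_T=1$ for a single vertex. Gluing two trees at the root multiplies these variables. By Wick's formula,
\[
\E X_T=\sum_{\text{pairings }\pi\text{ of }[m]}\ \prod_{\{i,j\}\in\pi}\E[X_{T_i}X_{T_j}].
\]
This is the recursion for the number of row-wise pairings in \cite{Kog}. Polynomials in a Gaussian family are dense in its $L^2$ space, so the $X_T$ span a dense subspace of $\HH$. The splitting of $a$ into a part that adds a root and a part that removes it appears in \cite{JP}.

\subsection{Basic properties}

\begin{lem}\label{lem:basic}
Let $V\subset\HH$ be a closed subspace spanned by real vectors, and put $\GG_V=\sigma(\Theta,SV)$.
\begin{itemize}
\item[(1)] $S(V^\perp)$ is independent of $\GG_V$. Hence $S^*L^2(\GG_V)\subset V$, and $S^*bSv=(\E b)v$ for $b\in L^\infty(\GG_V)$ and $v\perp V$.
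\item[(2)] For real $v\ne0$ and Lipschitz $f$, we have $S^*f(Sv)=\E[f'(Sv)]\,v$.
\item[(3)] The outputs of programs are dense among the real elements of $\HH$.
\end{itemize}
\end{lem}

\begin{proof}
Orthogonal Gaussian families are independent, and both families here are jointly independent of $\Theta$. This gives (1). By (1), $S^*f(Sv)$ is a multiple of $v$, and Gaussian integration by parts gives the coefficient in (2).

Programs can be concatenated, so the outputs form a unital algebra of bounded functions. Their closed span is thus $L^2(\GG)$ for some $\sigma$-field $\GG\supset\GG_0$. Write $[y]_M=\max(-M,\min(y,M))$. If $U$ is an output then so is $[aU]_M$, and hence $L^2(\GG)$ is invariant under $a$. Suppose $\GG_t\subset\GG$, and let $v\in L^2(\GG_t)$. By (1), $S^*v\in L^2(\GG_{t-1})$, so $Sv=av-S^*v\in L^2(\GG)$. Therefore $\GG_{t+1}\subset\GG$, which proves (3).
\end{proof}

\subsection{The free model}

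Let $\mu$ have compact support $\Sigma\subset\R^k$, and let $\FF=\bigoplus_{n\ge1}L^2(\mu)^{\otimes n}$. Write $\mathbf 1$ for the constant function in $L^2(\mu)\subset\FF$. Let $\ell\xi=\mathbf 1\otimes\xi$, and let $\hat g^j$ multiply the first tensor factor by the $j$th coordinate. It is standard \cite{Shl} that $s=\ell+\ell^*$ and $\hat g$ realize the free pair of the introduction, with cyclic trace vector $\mathbf 1$. We write
\[
\|Q\|_\mu=\|Q(s,\hat g)\|,\qquad \tau_\mu(Q)=\langle\mathbf 1,Q(s,\hat g)\mathbf 1\rangle .
\]
The number $\tau_\mu(Q)$ is a polynomial in the moments of $\mu$.

Extend $\ell$ to an operator $\ell_\circ$ on $\C\oplus\FF$ by sending $1\in\C$ to $\mathbf 1$. Put $s_\circ=\ell_\circ+\ell_\circ^*$ and
\[
\|Q\|_{\mu,x}=\|Q(s_\circ,x\oplus\hat g)\|,\qquad x\in\R^k .
\]
The operator inside the norm depends continuously on $x$. Let $d_0$ be a commuting self-adjoint tuple on a Hilbert space $K_0$. On $(\C\oplus\FF)\otimes K_0$, the spectral theorem gives
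\begin{equation}\label{eq:induced}
\big\|Q\big(s_\circ\otimes1,\ d_0\oplus(\hat g\otimes1)\big)\big\|=\max_{x\in\spec d_0}\|Q\|_{\mu,x},
\end{equation}
where $\spec d_0$ is the joint spectrum. The choice $K_0=L^2(\mu)$ reproduces $(s,\hat g)$, so
\begin{equation}\label{eq:max}
\|Q\|_\mu=\max_{x\in\Sigma}\|Q\|_{\mu,x}.
\end{equation}

\begin{defn}
A tuple $(b,d)$ of $k+1$ bounded self-adjoint operators is \textbf{tempered} (for $\mu$) if $\|Q(b,d)\|\le\|Q\|_\mu$ for every polynomial $Q$.
\end{defn}

\begin{lem}\label{lem:temp}
Every tuple $(b,d)$ has a largest closed invariant subspace $\mathcal T$ on which it is tempered. If $W$ is invariant and $\mathcal T+W$ is dense, then $W^\perp\subset\mathcal T$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be the universal unital $C^*$-algebra on $k+1$ self-adjoint generators of norm at most a large constant. Let $\pi$ be its representation by $(b,d)$, and let $J$ be the kernel of its representation by $(s,\hat g)$. An invariant subspace is tempered exactly when $\pi(J)$ annihilates it. So $\mathcal T=\{v:\pi(J)v=0\}$. If $v\perp W$ and $j\in J$, then $\pi(j)v$ is orthogonal to both $W$ and $\mathcal T$, and hence vanishes.
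\end{proof}

The next lemma is a case of Pimsner's universal property of Toeplitz algebras \cite{Pim}. We include a proof.

\begin{lem}\label{lem:toep}
Let $d$ be a commuting self-adjoint tuple on $K$ with joint spectrum in $\Sigma$. Suppose that $L^*b(d)L=\int b\,d\mu$ for all $b\in C(\Sigma)$. Then $(L+L^*,d)$ is tempered. Consequently, if laws $\mu_n$ on $\Sigma$ converge weakly to $\mu$, then $\limsup_n\|Q\|_{\mu_n}\le\|Q\|_\mu$.
\end{lem}

\begin{proof}
Let $W$ be the unilateral shift on $\ell^2(\mathbb N)$. Replacing $(L,d)$ by $(L\otimes W,d\otimes1)$ preserves the hypothesis. It does not decrease any norm $\|Q(L+L^*,d)\|$, as one sees by testing on $v\otimes n^{-1/2}1_{[n,2n)}$. So we may assume that $K$ is graded by $\mathbb N$, that $d$ preserves degrees, and that $L$ raises them by one.

By hypothesis, $b\otimes v\mapsto b(d)Lv$ is an isometry from $L^2(\mu)\otimes K$ into $K$. The orthogonal complement $K_0$ of its range is invariant under $d$. Iterate the decomposition $K\cong K_0\oplus(L^2(\mu)\otimes K)$. After $n$ steps the remainder lies in degrees at least $n$, so $K\cong(\C\oplus\FF)\otimes K_0$. The tuple becomes the one in \eqref{eq:induced}, and \eqref{eq:max} proves the first claim. For the second, apply the first to any ultraproduct of the free models of the $\mu_n$.
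\end{proof}

\begin{prop}\label{prop:ess}
Let $g\in L^\infty(\Omega)^k$ be real, with law $\mu$. Then the essential norm of $Q(a,g)$ is $\|Q\|_\mu$ for every polynomial $Q$.
\end{prop}

\begin{proof}
Let $(e_n)$ be a real orthonormal basis of $\HH$, and let $V_m$ be the span of $e_1,\dots,e_m$. The vectors $\xi_n=Se_{2n}\cdot Se_{2n+1}$ are orthonormal. We claim that for every $b\in L^\infty(\Omega)$,
\begin{equation}\label{eq:calkin}
S^*bS-\E b\ \text{ is compact},\qquad \E[b\xi_n^2]\to\E b,\qquad \|S^*(b\xi_n)\|\to0 .
\end{equation}
Suppose first that $b$ is $\GG_{V_m}$-measurable. By Lemma~\ref{lem:basic}, the first operator has finite rank. For $2n>m$ the two limits are equalities, by independence and the vanishing of odd Gaussian moments. Next, $\|Sv\|_{L^4}\le3^{1/4}\|v\|$ and $\|\xi_n\|_{L^4}=\sqrt3$. So by H\"older's inequality, $\|S^*bS\|$, $|\E b\xi_n^2|$ and $\|S^*(b\xi_n)\|$ are all at most $3\|b\|_{L^2}$. Martingale convergence now gives \eqref{eq:calkin} for all $b$.

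The Calkin algebra acts isometrically on the space of weakly null sequences in an ultrapower of $\HH$. On that space $S^*bS=\E b$, so Lemma~\ref{lem:toep} gives the upper bound. Let $\xi$ be the class of $(\xi_n)$. By \eqref{eq:calkin}, the map
\[
b_1\otimes\dots\otimes b_n\longmapsto b_1(g)\,S\,b_2(g)\,S\cdots S\,b_n(g)\,\xi
\]
is an isometry on $\FF$ that intertwines $(\ell,\ell^*,\hat g)$ with $(S,S^*,g)$. This gives the lower bound.
\end{proof}

\section{Probabilistic Estimates}\label{sec:prob}

Throughout, $G$ and $G'$ are independent GOE matrices with off-diagonal variance $1/N$. W.h.p.\ $A$, $G$ and $G'$ have norm at most $3$. For every $\varepsilon>0$ we can write
\begin{equation}\label{eq:trunc}
A=A'+A'',\qquad \|A''\|\le\varepsilon\ \text{ w.h.p.},
\end{equation}
where $A'$ is obtained by truncating, centering and rescaling each entry. Thus $A'$ satisfies Definition~\ref{def:inst} with a bounded $w$. The bound on $A''$ holds because $A''$ is a Wigner matrix of small variance that satisfies the tail condition. The same splitting holds for $G$, with its diagonal placed in the remainder. Hence Lemmas~\ref{lem:cavity} and \ref{lem:weak} also apply to $G$.

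We use strong convergence only in the following known form. It is the real version of Male's theorem \cite{Male}, proved in \cite{CM} and \cite[Section 4]{FSW}.

\begin{thm}\label{thm:male}
Let $\mu$ have compact support $\Sigma$. Let $d\in\Sigma^N$ be independent of $G$, with empirical law converging to $\mu$ in probability. Then $\|Q(G,D)\|\to\|Q\|_\mu$ in probability, for every polynomial $Q$.
\end{thm}

\subsection{Gaussian conditioning}

Call a program \emph{nondegenerate} if $U^1,\dots,U^t$ are linearly independent. If $U^s=\sum_{j<s}c_jU^j$, we may delete step $s$ and substitute $\sum_{j<s}c_jy^j$ for $y^s$ in all later functions. This does not change the later variables in $\HH$.

\begin{lem}\label{lem:goe}
Run a program on $G$, and let $\Pi$ be the projection onto the span of $u^1,\dots,u^t$.
\begin{itemize}
\item[(1)] $\tilde G=G'+\Pi^\perp(G-G')\Pi^\perp$ is a GOE matrix independent of $(y^1,\dots,y^t)$.
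\item[(2)] The empirical law of $(\theta,y^1,\dots,y^t)$ converges weakly, in probability, to the law of $(\Theta,Y^1,\dots,Y^t)$.
\end{itemize}
\end{lem}

\begin{proof}
This is the conditioning argument of \cite{Bol,BM}. Each $u^s$ is determined by the earlier $y^j$. So, given $y^1,\dots,y^t$, the block $\Pi^\perp G\Pi^\perp$ has the law of the same block of a fresh GOE matrix. In a GOE matrix this block is independent of the rest, which proves (1).

We prove (2) by induction on $t$. If $U^s=\sum_{j<s}c_jU^j$ for some $s\le t$, the induction hypothesis gives $\|u^s-\sum c_ju^j\|_N\to0$. Deleting step $s$ then changes the later vectors by $o(1)$ and leaves a shorter program. So assume the program is nondegenerate.

Let $V$ be the span of $U^1,\dots,U^{t-1}$, and write $U^t=\sum_{j<t}c_jU^j+W$ with $W\perp V$. Repeated use of Lemma~\ref{lem:basic}(1) shows that $Y^1,\dots,Y^{t-1}$ and $U^1,\dots,U^t$ are $\GG_V$-measurable. So $SW$ is a Gaussian independent of them and of $\Theta$, and $S^*W\in V$. Therefore
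\[
Y^t=\sum_{j<t}c_jY^j+\sum_{j<t}b_jU^j+SW,\qquad\text{where }\ \sum_{l<t}\langle U^j,U^l\rangle b_l=\langle Y^j,W\rangle .
\]
Decompose $u^t=\sum_{j<t}c_j^Nu^j+v$ in the same way, and split $Gv$ into its components in the span of $u^1,\dots,u^{t-1}$ and orthogonal to it. Conditionally on the past,
\[
y^t\overset d=\sum_{j<t}c^N_jy^j+\sum_{j<t}b^N_ju^j+\|v\|_N\,\zeta+o(1)
\]
in $\|\cdot\|_N$. Here $\zeta$ is a fresh standard Gaussian vector, and $b^N$ solves the same linear system with empirical inner products. These inner products converge by the induction hypothesis, since the $u^j$ have bounded entries and $\|y^j\|_N=O(1)$. The law of large numbers completes the step.
\end{proof}

\subsection{Comparison on bounded vectors}

The next lemma compares $A$ and $G$ on all bounded vectors at once. The sets in it are a form of the profiles of \cite{BSz}, and the proof is Lindeberg's method as in \cite{Cha}.

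\begin{lem}\label{lem:lind}
Let $\psi:\R^p\times\R^n\times\R^n\to\R^m$ be bounded, with bounded derivatives up to order three. Put
\[
\Psi(A)=\Big\{\frac1N\sum_i\psi\big(\theta_i,z_i,(Az)_i\big):\ z\in[-1,1]^{N\times n}\Big\}.
\]
The Hausdorff distance between $\Psi(A)$ and $\Psi(G)$ tends to $0$ in probability.
\end{lem}

\begin{proof}
When $\|A\|,\|G\|\le3$, restricting the rows $z_i$ to a fine finite grid $\Lambda$ moves both sets arbitrarily little. Removing the diagonal of $G$ moves $\Psi(G)$ by $o(1)$. The sets are uniformly bounded, so it suffices to compare their distances from each fixed $c\in\R^m$.

Let $e_z=|\frac1N\sum_i\psi(\theta_i,z_i,(Az)_i)-c|^2$ and
\[
F=-\frac1{\beta N}\log\sum_{z\in\Lambda^N}\exp(-\beta Ne_z).
\]
Then $|F-\min_ze_z|\le\beta^{-1}\log|\Lambda|$. Let $\partial$ be the derivative in the variable $\sqrt NA_{ij}$. Only two terms of the average depend on it, so $|\partial^le_z|\le CN^{-1-l/2}$ for $l=1,2,3$. Differentiating $F$ gives $|\partial^lF|\le C_\beta N^{-1-l/2}$ for the same $l$. Since $\E|w|^3<\infty$, replacing the entries one at a time by Gaussians changes $\E F$ by $O(N^2\cdot N^{-5/2})$. By the Efron--Stein inequality, $\operatorname{Var}F=O(1/N)$ for both matrices. Let $N\to\infty$ and then $\beta\to\infty$.
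\end{proof}

\subsection{Removing a small set of coordinates}

For $E\subset[N]$ let $1_E$ be the coordinate projection. Put $A^E=1_{E^c}A1_{E^c}$ and $L_E=1_{E^c}A1_E$.

\begin{lem}\label{lem:stab}
Let $u$ and $u^E$ be the outputs of a program run on $A$ and on $A^E$. If $\|A\|\le3$, then $\|u-u^E\|_N\le C\sqrt{|E|/N}$, where $C$ depends only on the program.
\end{lem}

\begin{proof}
Induct on the steps, using $1_{E^c}(Au-A^Eu^E)=1_{E^c}A(u-1_{E^c}u^E)$. On $E^c$ use that the functions are Lipschitz, and on $E$ that they are bounded.
\end{proof}

\begin{lem}\label{lem:cavity}
For each $E\subset[N]$, let $M_E$ be a real matrix that is a measurable function of $A^E$, with $\|M_E\|\le C$. For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p., for all $E$ with $|E|\le\eta N$,
\[
\|1_EA1_E\|\le\varepsilon,\qquad \|L_E^\top M_EL_E-(\tr M_E)1_E\|\le\varepsilon .
\]
\end{lem}

\begin{proof}
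By \eqref{eq:trunc} we may replace $A$ by $A'$ in $1_EA1_E$ and in $L_E$, leaving $M_E$ unchanged. Fix $E$ and Euclidean unit vectors $v,v'\in\R^E$, and condition on $A^E$. Then $Nv^\top L_E^\top M_EL_Ev'$ is a quadratic form in the independent bounded entries of $\sqrt NL_E$. Its matrix is $(1_{E^c}M_E1_{E^c})\otimes vv'^\top$, which has norm at most $C$ and Frobenius norm at most $C\sqrt N$. The Hanson--Wright inequality \cite{RV} gives
\[
\mathbb P\big(|v^\top L_E^\top M_EL_Ev'-\tr(1_{E^c}M_E)\,v^\top v'|>\varepsilon/4\big)\le2e^{-cN},
\]
with $c>0$ independent of $\eta$. Hoeffding's inequality gives the same bound for $v^\top A'v'$. Take a union bound over $E$, and over $v,v'$ in a $\frac14$-net of the unit sphere of $\R^E$. There are at most $(81e/\eta)^{\eta N}$ terms, so the total probability tends to $0$ for small $\eta$. Finally, $|\tr(1_EM_E)|\le C\eta$.
\end{proof}

\subsection{Concentration}

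\begin{lem}\label{lem:conc}
Suppose $w$ is bounded, and let $\Gamma=(A-\mathrm i)^{-1}$. Let $\tilde Q$ be a fixed polynomial in $\Gamma$, $\Gamma^*$ and deterministic matrices of norm at most $M$. Let $\mathcal Y$ be a compact set of matrices with $\|Y\|_F^2\le K$, and put $F=\max_{Y\in\mathcal Y}\operatorname{Re}\Tr(Y\tilde Q)$. Then
\[
\mathbb P(F>\E F+\varepsilon K)\le e^{-c\varepsilon^2KN},
\]
where $c>0$ depends only on the polynomial, on $M$ and on the bound for $w$.
\end{lem}

\begin{proof}
Let $Y$ attain the maximum at $A$. Changing one entry adds $\Delta=\delta(e_ie_j^\top+e_je_i^\top)$ to $A$, with $|\delta|\le CN^{-1/2}$. The new resolvent is $\Gamma'=\Gamma-\Gamma\Delta\Gamma+\Gamma\Delta\Gamma'\Delta\Gamma$. So $\tilde Q$ changes by a bounded number of terms $W_1\Delta W_2$ and $W_1\Delta W'\Delta W_2$. Here $\|W'\|\le C$, and $W_1,W_2$ come from a fixed finite list of words in the unperturbed matrices. With $Z=W_2YW_1$, each term changes $\Tr(Y\tilde Q)$ by at most
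\[
CN^{-1/2}(|Z_{ij}|+|Z_{ji}|)+CN^{-1}(|Z_{ii}|+|Z_{jj}|).
\]
Let $F_{ij}$ be the infimum of $F$ over the value of this entry. Since $\|Z\|_F^2\le CK$, we get $\sum_{i<j}(F-F_{ij})^2\le v:=CK/N$. By \cite[Theorem 6.7]{BLMa}, this implies $\mathbb P(F>\E F+u)\le e^{-u^2/2v}$.
\end{proof}

By \eqref{eq:trunc} and the Stone--Weierstrass theorem on $[-3,3]$, any $Q(A,D)$ is w.h.p.\ within $\varepsilon$ in norm of such a $\tilde Q$ built from $A'$ and $D$. This holds uniformly over all $D$ of norm at most $M$. The same approximation holds with $(s,\hat g)$ in place of the matrices. Conversely, $\tilde Q$ is approximated by polynomials in $A'$ and $D$.

The union bound in the next proof is used for Gaussian matrices in \cite{Sub,JSS}. Write $\mu_d$ for the empirical law of $d$.

\begin{lem}\label{lem:weak}
For every $M$ and every polynomial $Q$,
\[
\sup_{d\in[-M,M]^{N\times k}}|\tr Q(A,D)-\tau_{\mu_d}(Q)|\longrightarrow0\qquad\text{in probability.}
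\]
\end{lem}

\begin{proof}
We may replace $Q$ by $\tilde Q$, and restrict $d$ to a grid with $e^{CN}$ points. A Wigner matrix with bounded entries is asymptotically free from bounded deterministic matrices with a limit law \cite[Theorem 5.4.5]{AGZ}. Passing to subsequences along which $\mu_d$ converges, we see that $\E\tr\tilde Q$ differs from its free value by $o(1)$, uniformly in $d$. Apply Lemma~\ref{lem:conc} with $K=N$ and with $\mathcal Y$ equal to each of $\{I\},\{-I\},\{\mathrm iI\},\{-\mathrm iI\}$. A fixed deviation of $\tr\tilde Q$ has probability at most $4e^{-cN^2}$, and a union bound finishes the proof.
\end{proof}

\section{Strong Convergence for Symmetric AMP}\label{sec:proof}

We split an arbitrary test vector into three parts.
\begin{itemize}
\item[(1)] The part in the tree space, on which $A$ acts as $a$.
\item[(2)] The part generated by sparse vectors, which Lemma~\ref{lem:cavity} describes exactly.
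\item[(3)] A delocalized remainder, which Lemma~\ref{lem:lind} transfers to the Gaussian matrix.
\end{itemize}
The last two parts will be tempered. We work in an ultraproduct, where this splitting is exact.

\subsection{The limiting space}\label{sec:limit}

Fix a countable family $\mathcal P$ of programs with dense outputs. We take it closed under initial segments, rational linear combinations, products, and the maps $u\mapsto[u]_M$ and $u\mapsto[Au]_M$ for $M\in\mathbb N$. It can contain any countably many prescribed programs. We include those that witness the relations $\fol$ used below.

The results of Section~\ref{sec:prob} will be used only for countably many programs, polynomials, test functions and tolerances. Each use gives a sequence of events that holds w.h.p. By a diagonal argument there are events $\mathcal E_N$, with $\mathbb P(\mathcal E_N)\to1$, that are eventually contained in each of these. It suffices to prove our limits for every choice of outcomes $\omega_N\in\mathcal E_N$, along every free ultrafilter on $\mathbb N$. We fix such choices, and limits in $N$ are taken along the ultrafilter.

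Let $\KK$ be the Hilbert space of sequences $v=(v_N)$, $v_N\in\C^N$, with $\sup_N\|v_N\|_N<\infty$. The inner product is $\lim\langle\cdot,\cdot\rangle_N$, and sequences at distance zero are identified. A bounded sequence of matrices acts on $\KK$, and its norm is the limit of the norms. We write $\bA,\bG,\bD$ for these operators.

Let $\KK_f$, the space of \emph{flat} vectors, be the closure of the set of sequences with uniformly bounded entries. Let $\KK_s=\KK_f^\perp$ be the space of \emph{sparse} vectors. Write $v=v_f+v_s$, and let $\bA_f$ be the compression of $\bA$ to $\KK_f$. A \emph{null set} is a sequence $E=(E_N)$ with $\lim|E_N|/N=0$. For a null set $E$, the projection $1_E$ vanishes on $\KK_f$. The following is the splitting of Kadec and Pe\l czy\'nski \cite{KP}.

\begin{lem}\label{lem:split}
For every $v\in\KK$ there is a null set $E$ with $v_s=1_Ev$. The same then holds for every larger null set. If $v$ is real, then $[v]_M\to v_f$ as $M\to\infty$.
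\end{lem}

\begin{proof}
Let $v^M=v1_{\{|v|\le M\}}$. For $M'>M$ we have $\|v^{M'}-v^M\|^2=\|v^{M'}\|^2-\|v^M\|^2$. So $v^M$ converges to some $v'\in\KK_f$. Let $M_N$ be the largest integer $M\le N$ with $\|v_N^M\|_N\le\|v'\|+1/M$, or $1$ if there is none. Then $\lim M_N=\infty$, and the same identity shows that $(v_N^{M_N})$ represents $v'$. The sets $E_N=\{|v_N|>M_N\}$ form a null set, and $v-v'=1_Ev$ is orthogonal to $\KK_f$. So $v'=v_f$. Finally, $[v]_M=[v_f]_M$ in $\KK$, and $[v_f]_M\to v_f$ because clipping is $1$-Lipschitz.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $(z^n)_{n\ge1}$ be real sequences, each with uniformly bounded entries. There are sequences $(z'^n)$ of the same kind such that $(\theta,z^n,Az^n)_n$ and $(\theta,z'^n,Gz'^n)_n$ have the same finite-dimensional limiting empirical laws.

If the $z^n$ include the steps $u^1,\dots,u^t$ of a program run on $A$, then the matching $z'^n$ are equal in $\KK$ to the steps of that program run on $G$.
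\end{lem}

\begin{proof}
Rescale so that all entries lie in $[-1,1]$. Enumerate the sines and cosines of rational linear forms in finitely many of the variables. By Lemma~\ref{lem:lind}, for each $m$ and all large $N$, the empirical averages of the first $m$ functions can be matched within $1/m$. Let $m$ grow slowly with $N$. The empirical laws are tight, so their limits exist and have the same characteristic functions.

The relation $u^s=f_s(\theta,Au^1,\dots,Au^{s-1})$ says that a bounded, continuous, nonnegative function has limiting average zero. So it passes to the matching vectors, as an identity in $\KK$. The last claim follows by induction on $s$, since $f_s$ is Lipschitz.
\end{proof}

\begin{lem}\label{lem:embed}
There is a linear isometry $\iota:\HH\to\KK_f$ with $\iota U=u$ for the outputs of all programs in $\mathcal P$. It satisfies $\bA\iota=\iota a$. The same holds for $G$, with an isometry $\iota_G$.
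\end{lem}

\begin{proof}
By Lemmas~\ref{lem:goe} and \ref{lem:transfer}, a program in $\mathcal P$ run on $A$ has the limiting empirical law of its run on $a$. In particular $\|u\|=\|U\|$. So $U\mapsto u$ is well defined and extends to a linear isometry.

We claim that $\bA u$ is flat. Let $E$ be a null set, and take $M_E=u^E(u^E)^\top/N$. This matrix has bounded norm, and $\tr M_E=O(1/N)$. By Lemmas~\ref{lem:stab} and \ref{lem:cavity},
\[
\|1_E\bA u\|^2=\lim\|L_E^\top u^E\|_N^2=\lim\|L_E^\top M_EL_E\|=0 .
\]
Lemma~\ref{lem:split} now gives $\bA u=\lim_M[Au]_M=\lim_M\iota[aU]_M=\iota aU$.
\end{proof}

This contains ordinary state evolution, which we record in the form that we use. Statements of this kind are known \cite{CL,WZF,DK}.

\begin{prop}\label{prop:se}
Let $x^j\fol X^j$ for $j\le n$.
\begin{itemize}
\item[(1)] In probability, the empirical law of $(\theta,x)$ converges weakly to the law of $(\Theta,X)$, and $\langle x^j,x^l\rangle_N\to\E X^jX^l$.
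\item[(2)] $Ax^j\fol aX^j$, and $f(x)\fol f(X)$ for Lipschitz $f$. Also $\phi(\theta,x)\fol\phi(\Theta,X)$ for bounded Borel $\phi$ that is almost surely continuous at $(\Theta,X)$.
\item[(3)] Every real element of $\HH$ is followed by some sequence of vectors.
\end{itemize}
The same holds with $G$ in place of $A$.
\end{prop}

\begin{proof}
Any program can be placed in $\mathcal P$. So Lemma~\ref{lem:embed} and its proof give (1), and $Au\fol aU$, for outputs of programs. A Lipschitz function of outputs is an output. These facts extend to general $x$ by approximation, since $\|A\|\le3$ w.h.p. The function $\phi$ lies between bounded Lipschitz functions that are close in $L^2$ of the law of $(\Theta,X)$, which gives the rest of (2). For (3), take outputs $U_m$ converging to the given element and let $m$ grow slowly with $N$.
\end{proof}

Let $b\in L^\infty(\Omega)$ be real. Since $\iota$ commutes with clipping, $\iota b$ has a representative with bounded entries. Multiplication by it defines an operator $\mathbf m(b)$ on $\KK_f$, which does not depend on the bounded representative. If $b_n\to b$ in $L^2$ with a uniform bound, then $\mathbf m(b_n)\to\mathbf m(b)$ in the strong operator topology. Both facts are immediate on vectors with bounded entries, and these are dense. Since $\mathcal P$ is closed under products, $\mathbf m(b)\iota v=\iota(bv)$. We define $\mathbf m_G$ from $\iota_G$ in the same way.

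\subsection{The contribution from sparse vectors}

\begin{prop}\label{prop:sparse}
Let $g\in L^\infty(\Omega)^k$ be real, with law $\mu$. Let $d$ have uniformly bounded entries and represent $\iota g$. There is an orthogonal decomposition $\KK_f=\iota\HH\oplus\mathcal M\oplus\mathcal R$, invariant under $(\bA_f,\bD)$, such that:
\begin{itemize}
\item[(1)] $(\bA_f,\bD)$ is tempered on $\mathcal M$;
\item[(2)] $\KK_s\oplus\mathcal M$ is invariant under $(\bA,\bD)$, and the norm of $Q(\bA,\bD)$ on it is $\lim\max_i\|Q\|_{\mu,d_i}$;
\item[(3)] $\bA=\bA_f$ on $\mathcal R$.
\end{itemize}
The same holds for $G$.
\end{prop}

\begin{proof}
The operators $\bD$ preserve $\KK_f$ and $\KK_s$, and equal $\mathbf m(g)$ on $\KK_f$. By Lemma~\ref{lem:cavity}, $1_E\bA1_E=0$ for every null set $E$. So $\bA$ maps $\KK_s$ into $\KK_f$. Call this map $\bL$, so that $\bA=\bA_f+\bL+\bL^*$. The main step is the identity
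\begin{equation}\label{eq:key}
\bL^*Q(\bA_f,\mathbf m(g))\,\bL=\tau_\mu(Q)\quad\text{on }\KK_s .
\end{equation}
We may assume that $Q$ is a monomial. Both sides are continuous, in the strong operator topology, under bounded $L^2$ limits of $g$. So for the proof of \eqref{eq:key} we may also assume that the $g^j$ and $d^j$ are outputs of programs in $\mathcal P$.

Fix $v,v'\in\KK_s$. Applying the letters of $Q(\bA_f,\mathbf m(g))$ to $\bL v$, one at a time, produces finitely many flat vectors $z_0=\bL v,z_1,z_2,\dots$. By Lemma~\ref{lem:split}, one null set $E$ carries $v$, $v'$ and the sparse parts of all the $\bA z_l$. Let $D^E$ be built from the programs run on $A^E$. Then, in $\KK$,
\[
L_Ev=\bL v,\qquad L_Ev'=\bL v',\qquad A^Ez_l=\bA_fz_l,\qquad D^Ez_l=\mathbf m(g)z_l .
\]
The last identity uses Lemma~\ref{lem:stab} and the flatness of $z_l$. Put $M_E=Q(A^E,D^E)$ if $\|A^E\|\le3$, and $M_E=0$ otherwise. Lemma~\ref{lem:cavity} holds for all small sets at once, so it applies to this $E$ and gives
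\[
\langle\bL v',Q(\bA_f,\mathbf m(g))\bL v\rangle=\langle v',L_E^\top M_EL_Ev\rangle=(\lim\tr M_E)\,\langle v',v\rangle .
\]
The matrix $A-A^E$ has rank at most $2|E|$, and $\|d-d^E\|_N\to0$. So $\lim\tr M_E=\lim\tr Q(A,D)$, which is $\tau_\mu(Q)$ by Lemma~\ref{lem:weak}. This proves \eqref{eq:key}.

Return to the given $g$ and $d$. By \eqref{eq:key}, the map
\[
Q(s,\hat g)\mathbf 1\otimes v\longmapsto Q(\bA_f,\bD)\bL v
\]
extends to an isometry from $\FF\otimes\KK_s$ onto a subspace $\mathcal M\subset\KK_f$. On $\mathcal M$ the tuple $(\bA_f,\bD)$ is $(s\otimes1,\hat g\otimes1)$, which proves (1). Under this identification $\bL v=\mathbf 1\otimes v$. So on $\KK_s\oplus\mathcal M$ the tuple $(\bA,\bD)$ is the one in \eqref{eq:induced}, with $K_0=\KK_s$. For continuous $b$, the norm of $b(\bD)$ on $\KK_s$ is $\lim\max_i|b(d_i)|$, as one sees by testing on rescaled coordinate vectors. Taking $b(x)=\|Q\|_{\mu,x}$ proves (2).

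The space $\iota\HH\subset\KK_f$ is invariant under $\bA$ and $\bD$. So it is orthogonal to $\bL\KK_s$, and hence to $\mathcal M$. Let $\mathcal R$ be the orthogonal complement of $\iota\HH\oplus\mathcal M$ in $\KK_f$. It is orthogonal to the range of $\bL$, which gives (3).
\end{proof}

\subsection{The contribution from flat vectors}

\begin{prop}\label{prop:flat}
Let $g\in L^\infty(\Omega)^k$ be real, with law $\mu$. Then $(\bA_f,\mathbf m(g))$ is tempered on $\KK_f\ominus\iota\HH$.
\end{prop}

\begin{proof}
\emph{Step 1: The Gaussian matrix and simple $g$.}
Call $g$ \emph{simple} if $g=\phi(\Theta,Y^1,\dots,Y^t)$ for a nondegenerate program, where $\phi$ is almost surely continuous and takes finitely many values, each with positive probability. Run this program on $G$ and put $d=\phi(\theta,y^1,\dots,y^t)$. By Proposition~\ref{prop:se}, $d$ represents $\iota_Gg$. Its entries lie in the support of $\mu$, and it is independent of the matrix $\tilde G$ of Lemma~\ref{lem:goe}. By Theorem~\ref{thm:male}, $(\tilde{\bG},\bD)$ is tempered on all of $\KK$.

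Let $\mathcal T$ be the largest tempered subspace for $(\bG,\bD)$. Given $G$, the vector $\xi^j=G'u^j$ is centered Gaussian with covariance $\|u^j\|_N^2I+u^j(u^j)^\top/N$. By Chebyshev's inequality and Lemma~\ref{lem:weak},
\[
\langle\xi^j,Q(\bG,\bD)\xi^j\rangle=\|U^j\|^2\,\tau_\mu(Q)\qquad\text{for all }Q .
\]
So $\xi^j$ generates a copy of the free model, and $\xi^j\in\mathcal T$.

Let $\mathcal N=(\mathcal T+\iota_G\HH)^\perp$. This space is invariant under $(\bG,\bD)$, and it is orthogonal to all $u^j$, $Gu^j$ and $G'u^j$. With $B=G'-G$ we have
\[
\tilde G-G=\Pi B+B\Pi-\Pi B\Pi .
\]
The Gram matrix of the $u^j$ has an invertible limit, so $\Pi$ and $\Pi B$ vanish on $\mathcal N$. Thus $\bG=\tilde{\bG}$ on $\mathcal N$. It follows that $\mathcal N\subset\mathcal T$, and so $\mathcal N=0$. By Lemma~\ref{lem:temp}, $(\bG,\bD)$ is tempered on $(\iota_G\HH)^\perp$, and in particular on the space $\mathcal R$ of Proposition~\ref{prop:sparse}. Parts (1) and (3) of that proposition show that $(\bG_f,\mathbf m_G(g))$ is tempered on $\KK_f\ominus\iota_G\HH$.

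\smallskip
\emph{Step 2: The Gaussian matrix and general $g$.}
There are simple $g_n$, with values in the support $\Sigma$ of $\mu$, that converge to $g$ in $L^2$. To construct $g_n$, take a tuple $W$ of outputs within $1/n$ of $g$. After concatenating programs and deleting dependent steps, $W$ is a Lipschitz function of $\Theta$ and the variables $Y^j$ of one nondegenerate program. Round $W+\eta$ to the nearest point of a finite $\frac1n$-net of $\Sigma$. By Fubini's theorem we can choose the constant $\eta$, with $|\eta|\le1/n$, so that ties have probability zero. Replace any value of probability zero by a value of positive probability.

Let $\mu_n$ be the law of $g_n$. For a unit vector $v\in\KK_f\ominus\iota_G\HH$, Step 1 and Lemma~\ref{lem:toep} give
\[
\|Q(\bG_f,\mathbf m_G(g))v\|=\lim_n\|Q(\bG_f,\mathbf m_G(g_n))v\|\le\limsup_n\|Q\|_{\mu_n}\le\|Q\|_\mu .
\]

\smallskip
\emph{Step 3: Transfer to $A$.}
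Let $v\in\KK_f\ominus\iota\HH$. Choose a countable family $(z^n)$ of real sequences with bounded entries. We require it to contain the outputs of $\mathcal P$, and $[\operatorname{Re}v]_M$ and $[\operatorname{Im}v]_M$ for $M\in\mathbb N$. We also require it to be closed under products and under the maps $z\mapsto[Az]_M$. Its closed span $\mathcal Z$ contains $v$ and $\iota\HH$.

Let $(z'^n)$ be given by Lemma~\ref{lem:transfer}. Inner products are preserved, so $z^n\mapsto z'^n$ extends to an isometry $\Phi:\mathcal Z\to\KK_f$. It satisfies $\Phi\iota=\iota_G$. Equality of the limit laws also gives
\[
\Phi(z^nz^l)=z'^nz'^l,\qquad \Phi[Az^n]_M=[Gz'^n]_M .
\]
Let $M\to\infty$ in the second identity and use Lemma~\ref{lem:split}. We find that $\mathcal Z$ is invariant under $\bA_f$, and that $\Phi\bA_f=\bG_f\Phi$. In the first identity, let $z^l$ run over uniformly bounded outputs converging to $\iota g^j$. We find that $\mathcal Z$ is invariant under $\mathbf m(g)$, and that $\Phi\,\mathbf m(g)=\mathbf m_G(g)\Phi$. Since $\Phi v\perp\iota_G\HH$, Step 2 yields
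\[
\|Q(\bA_f,\mathbf m(g))v\|=\|Q(\bG_f,\mathbf m_G(g))\Phi v\|\le\|Q\|_\mu\|v\| .\qedhere
\]
\end{proof}

\subsection{Proofs of the main theorems}

We first give the form of the result that does not need Assumption~\ref{ass}(2).

\begin{thm}\label{thm:norange}
Consider an AMP instance. Suppose that Assumption~\ref{ass}(1) holds and that the entries of $d$ are bounded by a constant. Put $P_0=P(\cdot,\cdot,0)$. Then
\[
\|P(A,D,R)\|-\max\Big\{\|P(a,g,r)\|,\ \max_i\|P_0\|_{\mu,d_i}\Big\}\longrightarrow0\qquad\text{in probability.}
\]
\end{thm}

\begin{proof}
In $\KK$ we have $d^j=\iota g^j$ and $x^j=\iota X^j$. Use the decomposition
\[
\KK=\iota\HH\oplus(\KK_s\oplus\mathcal M)\oplus\mathcal R
\]
of Proposition~\ref{prop:sparse}. On the first summand, $(A,D,R)$ acts as $(a,g,r)$. On the other two, $R$ acts as zero. The norm on the second summand is $\lim\max_i\|P_0\|_{\mu,d_i}$. On the third, $\bA=\bA_f$, so Proposition~\ref{prop:flat} bounds the norm by $\|P_0\|_\mu$. Since $r$ has finite rank, Proposition~\ref{prop:ess} gives $\|P_0\|_\mu\le\|P(a,g,r)\|$.
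\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d_i\in\Sigma$, then $\|P_0\|_{\mu,d_i}\le\|P_0\|_\mu\le\|P(a,g,r)\|$ by \eqref{eq:max}. So the first claim follows from Theorem~\ref{thm:norange}.

Suppose the uniform statement fails for some $\varepsilon$. Then there are $N_1<N_2<\cdots$, outcomes in $\mathcal E_{N_l}$, and pairs $(d',x')$ within $1/l$ of $(d,x)$ that violate the bound at $N=N_l$. Use these outcomes, and an ultrafilter containing $\{N_l\}$. Then $d'$ and $x'$ represent $\iota g$ and $\iota X$, and $d'\in\Sigma^N$. The argument above used nothing else about $d$ and $x$. So $\lim\|P(A,D',R')\|=\|P(a,g,r)\|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
By polynomial approximation, $\|f(H_N)\|\to\|f(H)\|$ in probability for continuous $f$. Taking for $f$ the distance to $\spec H$, and then bump functions at finitely many points of $\spec H$, proves (1). By Proposition~\ref{prop:ess}, the essential norm of $f(H)$ is $\|f(P(s,\hat g,0))\|$ for all such $f$. This proves (2).

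For (3), choose $v^j\fol V^j$ by Proposition~\ref{prop:se}, and add these vectors to the list $x$. Choose a continuous $f$ that agrees with $1_I$ near $\spec H$. By (1), $f(H_N)=1_I(H_N)$ w.h.p. Theorem~\ref{thm:main} and polynomial approximation give
\[
\Big\|f(H_N)-\frac1N\sum_jv^j(v^j)^\top\Big\|\longrightarrow\Big\|f(H)-\sum_j\kb{V^j}{V^j}\Big\|=0 .
\]
The $v^j$ are asymptotically orthonormal, so $1_I(H_N)$ has rank $m$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We show that for any polynomial $Q$ and any $\varepsilon>0$ there are $\delta$ and $K$ such that, w.h.p.\ and for all $d$ as in the statement, the $K$th singular value of $Q(A,D)$ is at most $\|Q\|_\mu+\varepsilon$. The theorem follows by applying this to $p(Q)$. Here $p$ is a real polynomial that is close to $0$ on $\spec Q(s,\hat g)$, and close to $1$ at the points of a large interval that are $\varepsilon$-far from this set. As in Section~\ref{sec:prob}, we may replace $Q$ by a resolvent polynomial $\tilde Q$ in $A'$.

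Let $d\in\Sigma^N$ be deterministic with $\mu_d\to\mu$, and apply Theorem~\ref{thm:main} with $\theta=d$. Since $S^*b(\Theta)S=\E b(\Theta)$, Lemma~\ref{lem:toep} shows that $(a,\Theta)$ is tempered. As $\tilde Q$ is uniformly bounded, $\limsup\E\|\tilde Q\|\le\|\tilde Q\|_\mu$. Hence there is $\delta>0$ such that $\E\|\tilde Q\|\le\|\tilde Q\|_\mu+\varepsilon/3$ for all large $N$ and all $d\in\Sigma^N$ with $\mu_d$ within $2\delta$ of $\mu$.

Choose a finite net $\Lambda\subset\Sigma$ so fine that rounding $d$ to $\Lambda^N$ moves $\mu_d$ by at most $\delta$, and $\tilde Q$ by at most $\varepsilon/3$. Let $\mathcal Y$ be the set of partial isometries of rank $K$. Then $F$ in Lemma~\ref{lem:conc} is the sum of the $K$ largest singular values of $\tilde Q$. So $F/K\le\|\tilde Q\|_\mu+2\varepsilon/3$ for all rounded $d$, except with probability $|\Lambda|^Ne^{-c\varepsilon^2KN/9}$. This tends to $0$ if $K$ is a large constant.
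\end{proof}

\section{Computing the Outliers}\label{sec:out}

\subsection{A finite determinant}

We illustrate Theorem~\ref{thm:spec} on $A+D$, where the eigenvalue problem reduces to Gaussian integrals. Let $e=(e_1,\dots,e_t)$ be real and orthonormal in $\HH$, with span $V$, and put $Z=(Se_1,\dots,Se_t)$. Suppose that the real variable $g\in L^\infty(\Omega)$ and all the $e_j$ are $\GG_V$-measurable. For AMP this holds when $g=\phi(X^1,\dots,X^t)$ and $V$ is the span of $f_0(X^0),\dots,f_{t-1}(X^{t-1})$.

By \cite{Bia,CDFF}, the real points outside $\spec(s+\hat g)$ are exactly the points
\begin{equation}\label{eq:sub}
z=\omega+\E\gamma,\qquad\text{where }\ \omega\in\R\setminus\Sigma,\quad\gamma=(\omega-g)^{-1},\quad\E\gamma^2<1 .
\end{equation}

\begin{prop}\label{prop:det}
The multiplicity of the point $z$ in \eqref{eq:sub} as an eigenvalue of $a+g$ is the nullity of the $2t\times2t$ matrix
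\[
\mathsf M=\begin{pmatrix}\E[\gamma ee^\top]&\E[\gamma eZ^\top]-I\\ \E[\gamma Ze^\top]-I&\E[\gamma(ZZ^\top-I)]\end{pmatrix}.
\]
\end{prop}

\begin{proof}
We complete the square, as in \cite{Leh}. With $T=\gamma S$ and $\kappa=S^*\gamma S-\E\gamma$,
\[
z-g-a=(1-T^*)(\gamma^{-1}-S)-\kappa .
\]
By Lemma~\ref{lem:basic}, $\kappa$ vanishes on $V^\perp$ and has matrix $\E[\gamma(ZZ^\top-I)]$ on $V$. Also $T^*V\subset V$, so $T$ preserves $V^\perp$. Its norm there is $(\E\gamma^2)^{1/2}<1$.

Let $v$ be in the kernel of $z-g-a$, and put $y=(\gamma^{-1}-S)v$. Then $(1-T^*)y=\kappa v\in V$. So $y$ is orthogonal to $(1-T)V^\perp=V^\perp$. Write $y=\alpha\cdot e$ and $v=\beta\cdot e+v'$ with $v'\perp V$. The equation $(1-T^*)y=\kappa v$ is the second block row of $\mathsf M\binom\alpha\beta=0$. The definition of $y$ reads
\begin{equation}\label{eq:vprime}
(1-T)v'=\gamma(\alpha\cdot e+\beta\cdot Z)-\beta\cdot e .
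\end{equation}
This has a solution $v'\in V^\perp$ exactly when the right side is orthogonal to $V$, which is the first block row. The solution is then unique. So $v\mapsto(\alpha,\beta)$ is a linear bijection between the two kernels.
\end{proof}

\subsection{A counterexample to the free prediction}\label{sec:counter}

Keep the rows and columns of $A$ whose sum exceeds $1$. This gives $DAD$ with $d_i=1\{\sum_jA_{ij}>1\}$. Assumption~\ref{ass} holds with $g=1\{Z>1\}$ and $Z=S1$. Let $p=\mathbb P(Z>1)$, and let $\varphi$ be the standard Gaussian density at $1$. The free prediction for the spectrum is $[-2\sqrt p,2\sqrt p]$.

Put $\vartheta=\varphi/\sqrt p+\sqrt\varphi=1.099\ldots$, $c=1/(\vartheta\sqrt p)$ and $\gamma=cg$. Then $\E\gamma^2=\vartheta^{-2}<1$. With $e=1$, the matrix
\[
\mathsf M=\begin{pmatrix}cp&c\varphi-1\\c\varphi-1&c\varphi\end{pmatrix}
\]
has a null vector $(\alpha,\beta)$ with $\beta\neq0$. Solving \eqref{eq:vprime} gives $v=\gamma(\alpha+Sv)$ with $\E v=\beta$. The second row of $\mathsf M$ gives $S^*v=\alpha+cp\,v$. Hence $gag\,v=(c^{-1}+cp)v$. By Theorem~\ref{thm:spec}, the submatrix has an eigenvalue converging to
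\[
\sqrt p\,(\vartheta+\vartheta^{-1})>2\sqrt p .
\]

\section{AMP for the Sherrington--Kirkpatrick Model}\label{sec:tap}

Fix $\beta,h>0$, and let $q\in(0,1)$ solve $q=\E\tanh^2(h+\beta\sqrt qZ)$ with $Z\sim\mathcal N(0,1)$. The TAP free energy on $(-1,1)^N$ is
\[
F(m)=\frac\beta2m^\top Am+\sum_i\Big(hm_i-\int_0^{m_i}\operatorname{artanh}u\,du\Big)+\frac{N\beta^2}4\big(1-\|m\|_N^2\big)^2 .
\]
Bolthausen's iteration \cite{Bol} starts from $m^0=0$ and $m^1=(\sqrt q,\dots,\sqrt q)$, and sets
\[
m^{t+1}=\tanh\big(h+\beta Am^t-\beta^2(1-q)m^{t-1}\big).
\]
For Gaussian couplings, Gufler, Schertzer and Schmidt \cite{GSS} showed that under the strict Almeida--Thouless condition the limiting bulk spectrum of $\nabla^2F$ at late iterates is negative. This does not exclude positive outliers. Local concavity results for Gaussian couplings, in related models and parameter ranges, are proved in \cite{CFM,Cel,BXY}. We exclude positive outliers under the strict Almeida--Thouless condition alone, for all couplings in Definition~\ref{def:inst}.

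\begin{thm}\label{thm:tap}
Let $A$ be as in Definition~\ref{def:inst}, and suppose
\[
\rho:=\beta^2\,\E\cosh^{-4}(h+\beta\sqrt qZ)<1 .
\]
There are $c,\delta>0$ and $t_0$ such that, for every fixed $t\ge t_0$, the following holds w.h.p. For all $m\in(-1,1)^N$ with $\|m-m^t\|_N\le\delta$ we have $\nabla^2F(m)\preceq-cI$, and the TAP equations $\nabla F=0$ have exactly one solution in this set.
\end{thm}

\begin{proof}
\emph{Step 1: The fixed point in $\HH$.}
By Lemma~\ref{lem:basic} and Proposition~\ref{prop:se}, $m^t\fol M^t$, where $M^1=\sqrt q$, $M^{t+1}=\Phi(M^t)$ and $\Phi(X)=\tanh(h+\beta SX)$. The map $\Phi$ preserves the real sphere $\|X\|^2=q$. Let $c_l$ be the coefficients of $\tanh(h+\beta\sqrt q\,\cdot)$ in the orthonormal Hermite basis, so that $\sum_llc_l^2=q\rho$. If $X,X'$ lie on the sphere and $\langle X,X'\rangle=qu$, then
\[
\|\Phi X-\Phi X'\|^2=2\sum_lc_l^2(1-u^l)\le2q\rho(1-u)=\rho\|X-X'\|^2 .
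\]
So $M^t$ converges to a fixed point $M=\tanh(h+\beta SM)$.

\smallskip
\emph{Step 2: The limiting Hessian.}
With $D=\diag\sqrt{1-m^2}$,
\begin{equation}\label{eq:hess}
-D\,\nabla^2F(m)\,D=I-\beta DAD+\beta^2(1-\|m\|_N^2)D^2-\frac{2\beta^2}NDmm^\top D .
\end{equation}
Put $\gamma=1-M^2$, $g=\sqrt\gamma$ and $W=gM$. The corresponding operator on $\HH$ is
\[
H=1-\beta gag+\beta^2(1-q)g^2-2\beta^2\kb WW .
\]
Let $\sigma=2\beta^2\|W\|^2$ and $\lambda=\rho-\sigma<1$. As functions of the argument of $\tanh$, we have $(\gamma M)'=\gamma^2-2\gamma M^2$ and $\gamma'=-2\gamma M$. So Lemma~\ref{lem:basic} and Gaussian integration by parts give
\[
\beta S^*(\gamma M)=\lambda M,\qquad S^*\gamma S=(1-q)-2\lambda\kb MM .
\]
Put $B=1-\beta gSg$. The first identity gives $B^*W=(1-\lambda)W$. The second gives $H=B^*B-2\beta^2(1-\lambda)\kb WW$. Therefore
\[
H=B^*\Big(1-\frac{2\beta^2}{1-\lambda}\kb WW\Big)B\succeq\Big(1-\frac\sigma{1-\lambda}\Big)B^*B=\frac{1-\rho}{1-\lambda}\,B^*B .
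\]
The operator $\beta gSg$ has the same nonzero spectrum as $T=\beta\gamma S$. Since $T^*M=\lambda M$, the operator $T$ preserves $M^\perp$ and acts on the quotient as $\lambda\ne1$. Its norm on $M^\perp$ is $\sqrt\rho<1$, by Lemma~\ref{lem:basic}. So $B$ is invertible, and $H\succeq2c$ for some $c>0$.

\smallskip
\emph{Step 3: Back to finite $N$.}
Choose $\hat m\fol M$ with entries in $[-1,1]$. The law of $g$ has support $[0,1]$, so Assumption~\ref{ass} holds for $d=\sqrt{1-\hat m^2}$ and $x=\hat m$. For any $m$ in the cube, $\|\sqrt{1-m^2}-d\|_N^2\le2\|m-\hat m\|_N$. Apply the uniform part of Theorem~\ref{thm:main} to the polynomial defining $C-H$, with a constant $C>\|H\|$. For small $\delta$, w.h.p.\ the matrix \eqref{eq:hess} is at least $cI$ whenever $\|m-\hat m\|_N\le2\delta$. Then $-\nabla^2F(m)\succeq cD^{-2}\succeq cI$. For large $t$ we have $\|m^t-\hat m\|_N\le\delta$ w.h.p., which proves the first claim.

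For $t\ge2$ the iteration gives
\[
\nabla F(m^t)=\beta A(m^t-m^{t-1})-\beta^2(1-\|m^t\|_N^2)m^t+\beta^2(1-q)m^{t-2}.
\]
By Step 1, $\|\nabla F(m^t)\|_N<c\delta/2$ w.h.p.\ once $t$ is large. The function $F$ extends continuously to the closed cube. Let $m^*$ maximize it on the part of the closed cube within distance $\delta$ of $m^t$. Strong concavity gives $\|m^*-m^t\|_N\le2\|\nabla F(m^t)\|_N/c<\delta$. Also, $m^*$ is not on the boundary of the cube, since $\operatorname{artanh}$ diverges there and moving towards $m^t$ would increase $F$. So $\nabla F(m^*)=0$, and uniqueness follows from strict concavity.
\end{proof}

\end{document}
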